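# HOW MANY NUMBERS MUST A DETERMINISTIC SCALING ALGORITHM COMPUTE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a graph with $n$ vertices, $m$ edges, and integral costs of magnitude at most $N$, the assignment algorithm of Gabow and Tarjan passes a total of $O(n\log(nN))$ dual values from scale to scale. This paper determines how far a deterministic algorithm can reduce that total. In the model used, combinatorial work is free, as is comparing an edge cost with a signed sum of at most $h$ stored numbers. One step is charged for each number stored, whether it is read, calculated, or selected by rank among reduced costs. Let $h$ be a sufficiently large constant times $\log^2 n$, and let $N\ge n^{28h}$. Then the assignment, transportation, minimum-cost flow, and negative-length shortest path problems have deterministic complexity $\min\{m,\,n\sqrt{\log N}\}$, up to a factor $(\log n)^{O(\log\log n)}$. If selection is forbidden, the complexity is $\min\{m,\,n\log N\}$ up to a polylogarithmic factor. These are bounds on steps, not on running time.

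**Key words.** assignment problem, network flow, scaling, lower bounds, expanders

**AMS subject classifications.** 68Q17, 68Q25, 90C35

## 1. Introduction.

A primal-dual network algorithm alternates between two kinds of work. It tests edge costs against dual variables and searches the resulting graph, and then it computes new dual variables. Gabow and Tarjan [GT] organize both by scaling. Their assignment algorithm has $O(\log(nN))$ scales, each of which takes $O(\sqrt n\,m)$ time and hands $O(n)$ new duals to the next. The time per scale has since become almost linear [CKLPPS]. This paper concerns the factor $\log(nN)$. It asks how many numbers must be computed when all work on the graph is free.

Table 1 gives the answer, in the model defined at the end of this section. The answer depends on whether the algorithm may use *selection*, that is, ask for the reduced cost of a given rank. A dual adjustment of the Hungarian method is a selection of rank one.

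TABLE 1. *Steps used by deterministic algorithms.*

| | Lower bound | Upper bound |
|---|---|---|
| Without selection | $\Omega\big(\min\{m,\ n\log N/(h\log n)\}\big)$ | $O(\min\{m,\ n\log(nN)\})$, as in [GT] |
| With selection | $\Omega\big(\min\{m/\log n,\ n\sqrt{\log N/(h\log n)}\}\big)$ | $\min\{m,\ n\sqrt{\log(nN)}\,(\log n)^{O(\log\log n)}\}$ |

*The lower bounds assume $N\ge n^{28h}$. The upper bounds use $h=3$ and $h=O(\log^2n)$, respectively.*

The algorithm of [GT] belongs to the first row. One of its scales depends only on rounded reduced costs of $O(n)$ units. These are found by comparing each $c(vw)$ with $y(v)+y(w)$ plus one of $O(n)$ multiples of the unit. The first row shows that, without selection, nothing does much better than this or than reading every cost.

The second row is the main result. Its lower bound covers deterministic algorithms that freely mix scales, Hungarian searches, Dijkstra calculations, Bellman–Ford passes, and medians of reduced costs. The square root arises as follows. In $t$ steps an algorithm can locate the duals of $O(t)$ vertices, and these span a fraction of about $(t/n)^2$ of the edges. An adversary gives up those edges and hides the duals again at a finer scale. With $k$ scales available it can take $t$ near $n/\sqrt k$, and so it survives about $n\sqrt k$ steps.

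The upper bound shows that this exponent is correct. The algorithm runs many scales ahead on a small vertex set and extends the result to the other vertices by medians. A prediction of this kind fails only when many edges cease to be nearly tight, which cannot happen often.

The closest earlier results use related oracle models. The cutting-plane methods of Blikstad et al. [BBEMN] and Cheng et al. [CJSY] solve weighted matching and negative-length shortest paths with $O(n\log(nN))$ violated dual constraints. Dadush, Végh, and Zambelli [DVZ, Prop. 1.1] show that for general polyhedra no function of the dimension bounds the number of deterministic separation calls. Lower bounds for demand queries [N], [MMS] concern unweighted matching in few rounds. Strongly polynomial methods such as [FrT] and [HLLZ] avoid the dependence on $N$ but calculate with all $m$ costs. I know of no earlier bound for these problems that grows as $\sqrt{\log N}$.

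Several tools are borrowed. Shrinking-box adversaries go back to [NY]. The algorithm uses expander decomposition [KVV], matrix concentration [T], and quantile summaries [MP]. Retrying a failed block resembles interactive coding [S], and charging effective resistances to a log-determinant is familiar from online row sampling [CMP].

Section 2 proves the lower bounds, § 3 gives the algorithm, and § 4 discusses limitations. The rest of this section defines the model.

The graph and any capacities are known, and there are no parallel edges. The costs $c(e)$ are hidden integers in $[-N..N]$. The algorithm has a *store* of numbers, initially empty. An *offset* is a sum of at most $h$ stored numbers, each taken with either sign. A *term* is an expression $\pm c(e)-q$ with $q$ an offset. A *sign test* returns the sign of a term and is free. Each of the following is one *step*.

- A *read* stores the cost of a named edge.
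- An *arithmetic step* stores $1$, or one of $x+x'$, $x-x'$, $xx'$, $x/x'$, $\lfloor x\rfloor$ for stored $x,x'$.
- A *selection* takes a list of terms and a rank. It identifies the term of that rank, breaking ties by position, and stores the cost of its edge.

The algorithm sees all answers and stored numbers. It may use unlimited computation to choose its next operation and its output, which is an optimum matching, flow, or shortest path tree. Throughout, $n$ is sufficiently large, $1\le h\le n$, and $\log$ has base two.

## 2. Lower bounds.

Section 2.1 treats arbitrary deterministic algorithms, and § 2.2 treats those without selection. In both, $n\le m\le\binom n2$ and $N\ge n^{28h}$. The instances have $O(n)$ vertices and $O(m)$ edges.

### 2.1. The square-root bound.

Fix an undirected graph $G$ with $n$ vertices and $m$ edges in which any $j$ vertices span at most

$$6mj^2/n^2+2j\log n \tag{1}$$

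edges. Such a graph exists: if the edges are chosen at random, the Chernoff bound shows that a given $j$-set violates (1) with probability at most $n^{-2j}$.

Let $D$ be the directed graph containing both orientations of each edge of $G$. The assignment instance has vertices $v_0,v_1$ for each vertex $v$, an edge $v_0v_1$ of cost zero, and an edge $v_0w_1$ of cost $c(vw)$ for each arc $vw$ of $D$. The shortest path instance is $D$ with a new source, joined to every vertex by an arc of length zero.

Put $B=n^{28h}$ and $k=\lfloor\log_BN\rfloor$. Count halting as a step, and suppose an algorithm always uses at most $s$ steps, where

$$s\le\min\{n\sqrt k/20,\ m/(224\log n)\}. \tag{2}$$

Divide its execution into *phases* of $t=\lceil s/k\rceil$ steps. There are at most $\min\{k,2s/t\}$ phases.

The adversary keeps an integral vector $\pi$ and a radius $\rho$, initially $0$ and $B^k$. The *range* of arc $vw$ is the closed interval with center $\pi(w)-\pi(v)$ and radius $\rho$. Each arc is either *free* or *fixed* at some cost, and initially all are free. Between phases two invariants hold.

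(i) The execution so far is the same for all cost functions that respect the fixed costs and put every free arc in its range.

(ii) Every fixed arc costs at least the top of its range.

To conduct a phase, consider a vector $z\in[0..B-1]^{V(G)}$. The vector $\pi+(\rho/B)z$ and the radius $\rho/B$ define new ranges, contained in the old ones. Let $c_z$ put every free arc at the top of its new range. Run the algorithm on $c_z$ to the end of the phase, and let $X_z$ be the resulting store. Call a free arc *critical* if its new range contains a signed sum of at most $2h+1$ numbers of $X_z$.

LEMMA 2.1. *For some $z$, the critical arcs are incident to fewer than $4t$ vertices.*

*Proof.* The store has at most $n^2$ entries. As $z$ varies, the cost of an arc takes fewer than $2B$ values. So each step extends a given store in at most $n^5B$ ways, and $X_z$ takes at most $(n^5B)^t$ values. Each store has at most $Z=n^{9h}$ signed sums of the stated length.

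Choose $z$ uniformly. Fix a possible store $X$ and a set of $2t$ arcs forming an undirected forest. Expose $z$ outward from the roots of the forest. Given $z$ at one end of an arc, its new range has $B$ equally likely positions, and a given number lies in at most three of them. Hence all $2t$ ranges contain sums from $X$ with probability at most $(3Z/B)^{2t}$.

There are at most $n^{4t}$ forests. So the critical arcs contain such a forest with probability at most

$$(n^5B)^t\,n^{4t}\,(3Z/B)^{2t}=(9n^{9+18h}/B)^t<1.$$

A set of arcs containing no forest of size $2t$ is incident to fewer than $4t$ vertices. □

The adversary chooses this $z$, fixes each critical arc at its cost in $c_z$, and adopts the new ranges. This preserves (ii).

To verify (i), take any cost function allowed by the new state and follow the phase one operation at a time. An arc whose cost is stored is critical or was already fixed, so the stored value is the same as under $c_z$. A sign test on a fixed arc has the same answer. So does a sign test on a free arc, whose range contains no offset. Finally, the answer to a selection is determined by comparing each listed term with the selected one. Each such comparison tests one cost against a signed sum of at most $2h+1$ numbers of $X_z$, so it too has the same outcome.

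By (1), a phase fixes arcs on at most $96mt^2/n^2+8t\log n$ edges of $G$. Since $t\le s/k+1$ and $m\le n^2/2$, the total over all phases is at most

$$\frac{192\,ms^2}{kn^2}+96s+16s\log n.$$

By (2) this is less than $m$. So when the algorithm halts, some pair of opposite arcs $vw,wv$ is still free.

Let $c^+$ put all free arcs at the tops of their ranges. Measure costs relative to $\pi$, so that every arc of $D$ has reduced cost at least $\rho\ge1$. All cycles are then positive, and the edges $v_0v_1$ form the only minimum perfect matching. Moving $vw$ and $wv$ to the bottoms of their ranges creates a negative cycle, after which that matching is not minimum. By (i) the algorithm gives the same output on both inputs, so it errs on one.

For shortest paths, let $d$ denote distance under $c^+$. Name the ends so that $d(v)-\pi(v)\le d(w)-\pi(w)$. Then no shortest path uses $vw$. Move only $vw$ to the bottom of its range. No cycle becomes negative, but the distance to $w$ decreases, so every shortest path tree now contains $vw$. Again the algorithm errs.

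THEOREM 2.1. *Let $N\ge n^{28h}$. A deterministic algorithm for the assignment problem, or for single-source shortest paths with negative lengths but no negative cycle, needs*

$$\Omega\Big(\min\Big\{\frac m{\log n},\ n\sqrt{\frac{\log N}{h\log n}}\Big\}\Big)$$

*steps in the worst case.* □

The bound extends to transportation and minimum-cost flow, which include the assignment problem. A Hungarian search, a Dijkstra calculation, a Bellman–Ford pass, and a scale of [GT] each take $O(n)$ steps with $h=O(1)$. So when $N$ exceeds a suitable power of $n$, a deterministic algorithm composed of these routines must call them $\Omega(\min\{m/(n\log n),\sqrt{\log N/\log n}\})$ times.

### 2.2. Algorithms without selection.

After increasing $n$ and $m$ by constant factors, assume $m=nd$, where $d\ge2$ divides $n$. The graph consists of $n/d$ copies of $K_{d,d}$, with bipartition $V_0,V_1$. Put $k=\min\{\lfloor\log N\rfloor,n^3\}$. Suppose an algorithm without selection always uses at most $s$ steps, where

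$$s<\min\{m/8,\ kn/(64h\log n)\}.$$

Each $\pi\in[0..2^k-1]^{V_1}$ defines an adversary. The *cells* of $w\in V_1$ are the nested intervals $[a2^i,(a+1)2^i]$, with $a$ integral and $0\le i\le k$, that contain $[\pi(w),\pi(w)+1]$. The *current cell* is the largest one containing no offset. If there is none, $w$ is *dead*; otherwise it is *live*.

A sign test on an unread edge $vw$ is answered as if its cost were $\pi(w)$. The first read of $vw$ returns the top of the current cell if $w$ is live, and $\pi(w)$ otherwise. These answers are consistent, because the current cell contains $\pi(w)$ and no offset used so far.

LEMMA 2.2. *For some $\pi$, fewer than $n/4$ vertices die.*

*Proof.* There are at most $Z=n^{3h}$ offsets at any time. The largest cell contains the offset $0$. Hence every newly read value is an endpoint of a cell that contains an offset, or whose parent does. There are $O(kZ)$ such endpoints. So a step extends a given store in at most $n^{8h}$ ways, and there are at most $n^{8hs}$ final stores.

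Given the final store, $\pi(w)$ has at most $2Z$ possible values at a dead vertex. The number of vectors $\pi$ with at least $n/4$ dead vertices is therefore at most

$$n^{8hs}\,2^n(2Z)^n\,2^{3kn/4}.$$

This is less than $2^{kn}$, since $n^{8hs}<2^{kn/8}$ and $4Z\le2^{k/8}$. □

Use this $\pi$, and consider the matching that is output. More than $n(d-1)/4\ge m/8$ pairs of live vertices $w,w'$ lie in a common copy of $K_{d,d}$. If $v,v'$ are their mates, associate the edges $vw'$ and $v'w$ with the pair. Different pairs get disjoint sets of edges, so for some pair both edges are unread.

Put these two edges at the bottoms of their current cells. Put $vw$ and $v'w'$, if unread, at the tops. If they have been read, they already cost at least that much. The new costs agree with all answers, and exchanging the mates improves the matching.

THEOREM 2.2. *Let $N\ge n^{28h}$. A deterministic assignment algorithm that makes no selections needs $\Omega(\min\{m,\ n\log N/(h\log n)\})$ steps in the worst case.* □

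## 3. The algorithm.

Section 3.1 gives a routine that predicts $\ell$ further bits of the duals at a cost of about $\sqrt\ell$ steps per vertex. Section 3.2 uses it to carry out cost scaling.

A *potential* is a real function on vertices, and $\|u\|$ denotes $\max u-\min u$. An edge $vw$ *fits $u$ within $\eta$* if $|c(vw)+u(v)-u(w)|\le\eta$. The symbol $L$ stands for a factor $(\log n)^{O(1)}$, not always the same one.

If a cost is within $2^a\delta$ of a known offset, binary search by sign tests finds an offset within $\delta$ of it. The new offset has $a+O(1)$ more summands, each of the form $2^j\delta$. Below, $a$ is always $O(\log^2n)$. Tolerances and their multiples are stored as needed, at a cost of $L$ steps each time a tolerance changes.

### 3.1. Fitting a potential.

The input is a simple graph with $r\le n$ *nodes*, whose edges are called *links*. Each link has a known weight in $[n^{-2},1]$ and a hidden value $c(vw)=-c(wv)$. Assume that sign tests on link values are free, and that the term of any rank in a list of $n^{O(1)}$ terms can be stored in $L$ steps.

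The routine *fit* receives a stored potential $u^0$, a tolerance $\delta$, and a positive integer $\ell\le n^3$. For the analysis, fix any potential $u^*$ with $\|u^0-u^*\|\le2^\ell\delta$. A link is *good* if it fits $u^*$ within $\delta$, and *bad* otherwise. The aim is a potential for which the links that do not fit weigh not much more than the bad links.

We need some facts about expansion. The *volume* of a node set is its degree sum. A graph has *conductance* $\psi$ if every set with at most half the total volume has at least $\psi$ times its volume in outgoing links. In such a graph, suppose a potential changes by at most $\eta$ across all but a fraction $\alpha<\psi$ of the links. Then

$$\text{outside a fraction }\alpha/\psi\text{ of the volume, its values lie in an interval of length }n\eta. \tag{3}$$

To see this, delete the exceptional links. The components having at most half the volume together have at most a fraction $\alpha/\psi$ of it, and just one other component remains.

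The *normalized matrix* of a bipartite graph has a row for each node on one side, a column for each node on the other, and entry $(\deg v\deg w)^{-1/2}$ for each link $vw$. The graph has *gap* $\lambda$ if the second singular value is at most $1-\lambda$. By Cheeger's inequalities [Ch], conductance $\phi$ implies gap $\phi^2/2$, and gap $\lambda$ implies conductance $\lambda/2$.

Let $c_0$ be a large constant. For $\ell>(c_0\log n)^2$ put

$$\phi=\frac1{20\log n},\quad \lambda=\frac{\phi^2}2,\quad \ell'=\lceil\sqrt\ell\,\rceil,\quad J=4\ell',\quad p=\sqrt{\frac{c_0\log n}J},\quad \Delta=\frac{c_0\log n}{p\lambda^2}.$$

The links are divided into *pieces* and *leftovers* as follows. Number the nodes. Classify links by weight, to within a factor of two, and by the first bit in which the numbers of their ends differ. This gives $O(\log^2n)$ bipartite graphs. In each, repeat two operations until neither applies: remove a node of degree less than $\Delta$, making its links leftovers; or delete the links of a cut that violates conductance $\phi$ in some component. The remaining components are pieces.

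Charge each deleted cut to the link ends on its side of smaller volume. An end is charged at most $\phi$ on each of at most $2\log n$ occasions, so fewer than half the links are deleted. Repeat the process on the deleted links. In the end there are at most $Lr\Delta$ leftovers, and each node lies in $O(\log^3n)$ pieces. Each piece has conductance $\phi$, gap $\lambda$, and minimum degree at least $\Delta$.

LEMMA 3.1. *Each piece $P$ has node sets $S_1,\dots,S_J$, called blocks, with these properties.*

(a) *Each block $S$ has at most $2p|V(P)|$ nodes, and each node $v$ of $P$ has $(1\pm\lambda/10)\,p\deg v$ neighbors in $S$.*

(b) *Each node lies in at most $2pJ$ blocks, and each link has both ends in at most $2p^2J$ blocks.*

(c) *Each block induces a graph of conductance $\lambda/8$.*

*Proof.* Put each node in each block independently with probability $p$. Chernoff bounds give (a) and (b) with high probability.

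For (c) we use the following consequence of the matrix Bernstein inequality [T]. Let a matrix have dimensions at most $n$, norm at most two, and rows of squared length at most $\xi\le p/\log n$. Keep each row with probability $p$ and multiply it by $p^{-1/2}$. With probability at least $1-n^{-10}$, the Gram matrix of the columns changes in norm by $O(\sqrt{\xi\log n/p})$. The same bound then holds for the change in each squared singular value.

The rows of the normalized matrix have squared length at most $1/\Delta$. After the rows are sampled and rescaled, (a) shows that the columns have squared length at most $2/\Delta$. Apply the inequality first to rows and then to columns. For large $c_0$, each application changes squared singular values by at most $\lambda/10$. So the submatrix for $S$, divided by $p$, has second singular value at most $1-2\lambda/5$. Normalizing by the true degrees multiplies this by at most $(1-\lambda/10)^{-1}$. Thus the block has gap $\lambda/4$. □

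Blocks depend only on the known graph, so they can be found by exhaustive search at no charge.

We also need a way to correct errors. Choose $T=O(\lambda^{-1}\log n)$ so that the end of a $T$-step random walk in $P$, from any start, is within total variation distance $1/50$ of the degree-proportional distribution on one side. Given a stored potential $u'$, let $Z_v$ be the value of $u'$ at the end of such a walk from $v$, minus the sum of the link values along the walk.

To *smooth* $u'$, approximate the distribution of each $Z_v$ by a list of $Q=10T$ stored numbers. Start with $Q$ copies of $u'(v)$. In each of $T$ rounds, node $v$ forms the terms $x-c(vw)$, for every neighbor $w$ and every $x$ in the previous list of $w$. It keeps those of ranks $\deg v,2\deg v,\dots,Q\deg v$. The smoothed potential at $v$ is the median of its last list. Smoothing takes $L|V(P)|$ steps.

Each round adds at most $1/Q$ to the maximum error in the distribution functions, so the final error is at most $1/10$. Consequently, *any interval that contains $Z_v$ with probability at least $4/5$ contains the smoothed value at $v$.*

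**procedure** *advance*$(P)$. Set $u=u^0$ and $\eta=2^\ell\delta$. Do the following for each block $S$ in turn, and then return $u$.

*Step 1.* Put $\delta'=\max\{\delta,2^{-\ell'}\eta\}$. Call *fit* on the graph induced by $S$, with unit weights and parameters $u,\delta',\ell'$. Let $u_S$ be the result.

*Step 2.* For each node $v$ of $P$, store the median $u'(v)$ of $u_S(w)-c(vw)$ over the neighbors $w\in S$.

*Step 3.* If all but a fraction $\lambda/100$ of the links of $P$ fit $u'$ within $n^3\delta'$, replace $u$ by the result of smoothing $u'$, and set $\eta=n^5\delta'$. □

A link is *learned* when we have an offset within $\delta$ of its value. That offset is its *estimate*.

**procedure** *fit*.

*Step 1.* If $\ell\le(c_0\log n)^2$, learn every link that fits $u^0$ within $(2^\ell+1)\delta$, and go to Step 3.

*Step 2.* Form the pieces, and store the value of every leftover. For each piece $P$, learn every link of $P$ that fits the result of *advance*$(P)$ within $2n^5\delta$.

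*Step 3.* Each forest of learned links defines a potential that vanishes at the roots and agrees exactly with the estimates on the forest. Choose the forest that maximizes the weight of learned links whose estimates fit its potential within $2n\delta$. Store and return that potential. □

LEMMA 3.2. *There is a factor $\Lambda=(\log n)^{O(\log\log n)}$ such that fit takes at most $\Lambda r\sqrt\ell$ steps, and the links that do not fit its result within $3n\delta$ weigh at most $\Lambda$ times as much as the bad links.*

*Proof.* We bound the weight ratio $C(\ell)$ and the number of steps per node $R(\ell)$ by induction on $\ell$.

One candidate in Step 3 of *fit* is a spanning forest of the good learned links. The difference between its potential and $u^*$ changes by at most $2\delta$ along each forest link. So the estimates of all good learned links fit it within $2n\delta$. It therefore suffices to bound the weight of the links that are bad or unlearned. In the base case every good link is learned, so $C(\ell)=1$ and $R(\ell)\le L$.

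Otherwise put $\epsilon=\lambda^2/(c_1TC(\ell'))$ for a large constant $c_1$. Consider a piece with $\mu$ links, of which $\beta\mu$ are bad. If $\beta>\epsilon$, the entire piece has at most $1/\epsilon$ links per bad link. Assume from now on that $\beta\le\epsilon$.

Call a node *safe* if a $T$-step walk from it meets a bad link with probability at most $1/10$. Call a link *tainted* if it is bad or has an unsafe end. A walk from the stationary distribution meets a bad link with probability at most $T\beta$. So the unsafe nodes have at most a fraction $10T\beta$ of the volume, and at most $21T\beta\mu$ links are tainted.

We first show that *advance* maintains this invariant: on the safe nodes, $u-u^*$ lies in an interval of length $\eta$. It holds initially. Suppose the test of Step 3 succeeds. Then $u'-u^*$ changes by at most $2n^3\delta'$ across all but a fraction $\lambda/50$ of the links. By (3), outside a fraction $1/50$ of the volume it lies in an interval $I$ of length $2n^4\delta'$. A walk from a safe node $v$ avoids bad links and ends outside the exceptional set with probability at least $0.9-0.04-0.02>4/5$. In that event $Z_v-u^*(v)$ is within $T\delta$ of $I$. Since $2n^4\delta'+2T\delta\le n^5\delta'$, smoothing restores the invariant.

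Next we show that the test succeeds for at least half the blocks. By Lemma 3.1(a), a block contains $\Theta(p^2\mu)$ links. By Lemma 3.1(b) and Markov's inequality, at least half the blocks contain $O(T\epsilon p^2\mu)$ tainted links and are incident to $O(T\epsilon p\mu)$ bad links. Let $S$ be such a block, and put $\alpha=C(\ell')T\epsilon/\lambda=\lambda/c_1$.

By the invariant, $u^*$ can be altered on the unsafe nodes so that it meets the hypothesis of the recursive call. Only tainted links are bad for the altered potential. By induction, $u_S-u^*$ changes by at most $4n\delta'$ across all but a fraction $O(\alpha\lambda)$ of the links of the block. By (3), it lies in an interval $I'$ of length $4n^2\delta'$, except on a fraction $O(\alpha)$ of the volume of the block. These exceptional nodes have volume $O(\alpha p\mu)$ in $P$.

In Step 2, $u'(v)-u^*(v)$ is within $\delta$ of $I'$ unless at least half the links from $v$ to $S$ are bad or lead to exceptional nodes. There are $O(\alpha p\mu)$ such links, and $v$ has $\Theta(p\deg v)$ links to $S$. So the nodes where this happens have a fraction $O(\alpha)$ of the volume of $P$. Every good link between the other nodes fits $u'$ within $4n^2\delta'+3\delta\le n^3\delta'$. For large $c_1$ the test succeeds.

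Since $\ell'\ge10\log n$, a success replaces $\eta$ by at most $\max\{n^5\delta,2^{-\ell'/2}\eta\}$. There are at least $2\ell'$ successes, so finally $\eta=n^5\delta$. Every untainted link is then learned. Weights within a piece agree to a factor of two, and hence

$$C(\ell)\le1+2\max\{21T,1/\epsilon\}\le L\,C(\ell').$$

The step count does not depend on $u^*$. The leftovers, medians, smoothing, and recursive calls give

$$R(\ell)\le L\big(\Delta+J+JpR(\ell')\big)\le L\big(\sqrt\ell+\ell^{1/4}R(\ell')\big).$$

Thus $R(\ell)/\sqrt\ell\le L\,(1+R(\ell')/\sqrt{\ell'})$. The recursion has depth $O(\log\log n)$, which proves both bounds. □

### 3.2. Scaling with predictions.

We solve the minimum-cost circulation problem with finite integral lower bounds and capacities, assuming it is feasible. This includes the assignment and transportation problems. Add a root with an arc of cost zero and capacity one to every vertex, and let $n$ count the root. Assume $\log N\le n^2$, since otherwise reading every cost meets the bound.

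Let $y^*(v)$ be the distance from the root to $v$ in the residual graph of an integral optimum circulation. Equivalently, $y^*(v)$ is the change in the optimum cost when one unit must be sent from the root to $v$. It is an optimal dual, and the arcs that fit it exactly form a connected spanning graph. Once $y^*$ is stored, sign tests and complementary slackness give an optimum circulation. The next lemma is the usual scaling step.

LEMMA 3.3. *Suppose $\|y-y^*\|\le\eta$. Truncate the reduced costs $c(vw)+y(v)-y(w)$ to $[-2\eta,2\eta]$, and approximate them within $\theta$ by multiples of $\theta$. These approximations determine a potential $z$, whose values are multiples of $\theta$ of magnitude $O(n(\eta+\theta))$, such that $\|y+z-y^*\|\le2n\theta$.*

*Proof.* An arc changed by truncation has nonzero reduced cost under $y^*$, of the same sign before and after. So the optimum circulation and the shortest path tree remain valid. The distances for the truncated reduced costs are thus $y^*-y$, up to a constant.

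Each distance is a continuous function of the costs, being a difference of two optima. At every point it equals the signed cost of one of finitely many simple paths. Hence changing all costs by at most $\theta$ changes it by at most $n\theta$. Let $z$ be the distances for the approximate costs. □

Applying this lemma $O(\log(nN))$ times, with $\theta=\eta/(4n)$, gives the first upper bound of Table 1. To do better we must avoid storing $n$ numbers per scale.

Put $A=\lceil1+5\Lambda(2\log n+1)\rceil$ and $K=4A^2$. Let $\delta_i=4nN/2^i$, and let $k=K^H$ be the least power of $K$ with $\delta_k\le1$. Then $k=O(K\log(nN))\le n^3$ and $H=O(\log n)$. Write $\Gamma_j=n^{3j}$.

At scale $i$ the algorithm holds a potential $y_i$, each value of which is a sum of at most $H+1$ stored numbers, such that

$$\|y_i-y^*\|\le5n\Gamma_H\delta_i. \tag{4}$$

Initially $y_0=0$. In $L$ steps, Lemma 3.3 gives a potential $y'_i$ with $\|y_i'-y^*\|\le\delta_i/16$, whose values are offsets with $O(\log^2n)$ summands.

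Let $F_0$ contain all arcs, and let $F_{i+1}$ contain those that fit $y_i'$ within $3\delta_i/8$. Every arc of $F_i$ fits $y^*$ within $\delta_i$, and every arc fitting $y^*$ within $\delta_i/2$ is in $F_i$. So $F_0\supseteq F_1\supseteq\cdots$, and all these graphs are connected and spanning.

The scales are grouped into a tree of *windows*. The root window is $[0..k]$. A window of length greater than one is divided into $K$ consecutive children of equal length. A window $W=[a..b]$ of depth $j$ receives a *prediction* $y_W$, each value of which is a sum of $j$ stored numbers. The prediction of the root window is zero.

Let $E_W$ be the set of arcs fitting $y_W$ within $\Gamma_j\delta_b$. For $i\in W$, the *clusters of $W$ at scale $i$* are the components of the spanning graph with arcs $E_W\cap F_i$. Clusters can only split as $i$ grows. Their arcs fit both $y_W$ and $y^*$, so

$$y^*-y_W\text{ varies by at most }2n\Gamma_j\delta_i\text{ on each cluster at scale }i. \tag{5}$$

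Windows are entered in depth-first order. The algorithm enters a child $W'=[a'..b']$ of $W$ at scale $a'$, and does the following.

*Step 1.* In $F_{a'}$, contract each cluster of $W$ at scale $a'$ to a node. Give each arc a weight equal to its probability of lying in a uniformly random spanning tree of this multigraph. Merge the arcs between two distinct nodes into one link, with their total weight. Its value is the median of their reduced costs under $y_W$, taken with signs for a common orientation.

*Step 2.* For each node $C$, store $u^0(C)=y'_{a'}(v)-y_W(v)$ for some $v\in C$. Call *fit* with $\delta=5n\Gamma_j\delta_{b'}$ and $\ell=b'-a'$. If it returns $u$, put $y_{W'}(v)=y_W(v)+u(C)$ for $v\in C$.

*Step 3.* If $W'=[i..i+1]$ is a leaf, then for each of its clusters at scale $i+1$ store $y'_i(v)-y_{W'}(v)$ for one member $v$. Add this number to $y_{W'}$ throughout the cluster to define $y_{i+1}$. □

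Inequality (5) shows that Step 3 maintains (4). So the algorithm is correct however poor its predictions are. At the end $y^*$ is obtained by subtracting the root's value from $y'_k$ and rounding, in $Ln$ steps. Every offset used has $O(\log^2n)$ summands.

The links meet the assumptions of § 3.1. A link value is compared with an offset by testing all its arcs. A link term of given rank equals one of the underlying arc terms. It is found by binary search over their ranks, using $O(\log n)$ selections and free tests.

The weight of an arc is its effective resistance, and we use the following standard facts [LP]. Parallel arcs have equal weight, loops have weight zero, and a link has weight in $[n^{-2},1]$. The weights sum to one less than the number of nodes. A weight does not decrease when other arcs are deleted or contractions are undone.

These facts have two consequences. First, deleting arcs of total weight $\omega$ leaves at most $1+\omega$ components, because every spanning tree must reconnect them. Second, let $\kappa$ count spanning trees. If $F'\subseteq F$ are connected and spanning, the weight of $F-F'$ in $F$ is at most $\ln(\kappa(F)/\kappa(F'))$. This follows by deleting the arcs one at a time, since deleting an arc of weight $\tau$ multiplies $\kappa$ by $1-\tau\le e^{-\tau}$.

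For $W=[a..b]$, let $1+x(W)$ be its number of clusters at scale $b$, and put $g(W)=\ln(\kappa(F_a)/\kappa(F_b))$.

LEMMA 3.4. *The children $W'$ of a window $W$ satisfy $\sum x(W')\le A\,(x(W)+g(W))$.*

*Proof.* Fix a child $W'=[a'..b']$. In each node $C$, call a largest cluster of $W$ at scale $b'$ the *core* of $C$. Let $u^*(C)$ be the value of $y^*-y_W$ at a vertex of the core. By (5), $\|u^0-u^*\|\le5n\Gamma_j\delta_{a'}=2^\ell\delta$, so Lemma 3.2 applies to $u^*$.

Call an arc of $F_{a'}$ *spoiled* if it is not in $F_{b'}$ or has an end outside the cores. Let $\sigma(W')$ be the weight of the spoiled arcs. By (5), an unspoiled arc fits $y_W+u^*$ within $\delta$. So at least half the arcs of a bad link are spoiled, and the bad links weigh at most $2\sigma(W')$.

Consider an unspoiled arc in a good link that fits $u$ within $3n\delta$. It fits $y_{W'}$ within $(3n+2)\delta\le\Gamma_{j+1}\delta_{b'}$. Hence the arcs between distinct nodes that are missing from $E_{W'}\cap F_{b'}$ weigh at most

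$$(1+2+2\Lambda)\,\sigma(W')\le5\Lambda\,\sigma(W').$$

Also $E_{W'}\cap F_{b'}$ contains $E_W\cap F_{b'}$. Therefore $x(W')$ is at most $5\Lambda\sigma(W')$ plus the increase during $W'$ in the number of clusters of $W$. These increases sum to at most $x(W)$.

It remains to sum $\sigma(W')$. Whenever an arc is spoiled, either it leaves the sets $F_i$ for good, or the cluster of one of its ends shrinks by at least half. So it is spoiled in at most $2\log n+1$ children. Its weight is largest in the last child at whose start it is present.

For arcs present at the start of the final child, these largest weights sum to at most $x(W)$. For arcs that leave during an earlier child $W'$, they sum to at most $g(W')$, as contraction does not increase weights. Thus

$$\sum\sigma(W')\le(2\log n+1)\,(x(W)+g(W)),$$

and the lemma follows. □

Let $X_j$ be the sum of $x(W)$ over the windows of depth $j$. At each depth the values $g(W)$ sum to at most $\ln\kappa(F_0)\le2n\ln n$. Hence $X_0\le n$ and $X_{j+1}\le A(X_j+2n\ln n)$. Since $2A=\sqrt K$, induction gives

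$$X_j\le2K^{j/2}\,n\ln n.$$

A child of a depth-$j$ window $W$ has length $k/K^{j+1}$ and at most $1+x(W)$ nodes. By Lemma 3.2, all executions of Step 2 at depth $j+1$ take at most

$$L\Lambda K\,(K^j+X_j)\sqrt{k/K^{j+1}}\ \le\ L\Lambda\big(k+n\sqrt{Kk}\big)$$

steps. Step 3 and the uses of Lemma 3.3 take $L(k+X_H)\le L(k+n\sqrt k)$ steps altogether. There are $O(\log n)$ depths, $k=O(K\log(nN))$, and $\log(nN)=O(n^2)$. The total is therefore $n\sqrt{\log(nN)}\,(\log n)^{O(\log\log n)}$.

For shortest paths without negative cycles, give every arc lower bound zero and capacity one. The zero circulation is optimum, so $y^*$ makes all reduced lengths nonnegative. Dijkstra's algorithm finishes in $O(n)$ more steps.

THEOREM 3.1. *With $h=O(\log^2n)$ and selection allowed, a minimum-cost circulation can be found deterministically in*

$$n\sqrt{\log(nN)}\;(\log n)^{O(\log\log n)}$$

*steps, for arbitrary finite integral lower bounds and capacities. The same bound holds for the assignment and transportation problems, and for single-source shortest paths without negative cycles.* □

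## 4. Concluding remarks.

In the model of this paper, the factor $\log N$ of cost scaling can be reduced to its square root and essentially no further, and the reduction requires selection. Theorem 3.1 does not give a faster running time, since its free tests and searches are extensive. Theorem 2.1 does limit the number of passes made by conventional deterministic algorithms.

Three questions remain. The algorithm selects medians and other quantiles, and it is open whether the minima of a Hungarian search suffice. The factor $(\log n)^{O(\log\log n)}$ comes from the recursion in Lemma 3.2 and may be reducible to a polylogarithm. Finally, the adversaries rely on determinism and on the rule that two unread costs can be compared only through a selection. No lower bound is claimed when either restriction is lifted.
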